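\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BC}{\mathbb C}
\newcommand{\BR}{\mathbb R}
\newcommand{\BQ}{\mathbb Q}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\BN}{\mathbb N}
\newcommand{\BT}{\mathbb T}
\newcommand{\BD}{\mathbb D}
\newcommand{\e}{\mathrm e}
\newcommand{\I}{\mathrm i}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
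\DeclareMathOperator{\Span}{span}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Phase Retrieval from a Single Orbit: A Spectral Criterion and Its Half-Circle Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask when every vector $x$ of a complex Hilbert space is determined, up to global phase, by the moduli $|\ip{x}{A^\ell\phi}|$, $\ell\ge0$. For matrices of size $d\ge2$, we give the complete answer: the orbit has to span, and the eigenvalues have to be simple and non-zero, with pairwise distinct moduli and pairwise distinct arguments modulo $\pi$. The first $d^2$ samples then suffice, and in every dimension there are such matrices for which the first $d^2-1$ do not. The criterion comes from a Hautus-type test for invertible matrices and any number of sampling vectors. It remains valid for compact operators whose non-zero eigenvalues have a complete system of root vectors, and for Carleson frames whose eigenvalues accumulate only on a closed arc shorter than a half circle. Without assuming the existence of eigenvectors, we also decide phase retrieval for all singly generated dynamical frames whose spectrum meets the unit circle in a set of upper box dimension below $1/2$. Finally, we show that the half circle is the exact threshold for arcs. There is a Carleson frame with algebraically independent eigenvalues accumulating on a closed half circle that does not even have the complement property.
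\end{abstract}

\section{Introduction}

Many detectors, for instance in crystallography and optics, record intensities only \cite{Mil90}. In the language of frames, the resulting phase retrieval problem is to determine a vector, up to a unimodular factor, from the moduli of its frame coefficients \cite{BCE06}. Over the reals, this is possible exactly if the frame has the complement property, that is, if one part of every partition into two sets is complete. Over the complex numbers, this property is only necessary \cite{BCE06,BCMN14,CCD16}. We study the complex problem for the systems that arise in dynamical sampling \cite{ACMT17,ACCMP17}, where few sensors observe an evolving signal for a long time.

A signal $x$ in a complex Hilbert space $H$ is here in the state $(A^*)^\ell x$ at time $\ell$, where $A$ is a known bounded operator. A sampling vector $\phi$ provides the data
\begin{equation}\label{eq:data}
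 |\ip{(A^*)^\ell x}{\phi}|=|\ip{x}{A^\ell\phi}|,\qquad \ell=0,1,2,\dots
\end{equation}
The basic questions are for which $A$ and $\phi$ these data determine every $x$ up to global phase, and how long one has to observe.

For real signals, sufficient conditions were found by Aldroubi, Krishtal and Tang \cite{AKT20}. Rajaei \cite{Raj26} gave a characterization and sharp sampling bounds for real matrices with real spectrum. In infinite dimensions, Krishtal, Mashreghi and Miller \cite{KMM26} proved the complement property for complete orbits of invertible operators with spectrum in a sector of opening less than $\pi$, which again gives real phase retrieval. For $x\in\BC^d$, Beinert and Hasannasab \cite{BH21} added two sampling vectors $\phi+\e^{\I\alpha_k}A\phi$ and used polarization. This recovers almost every signal, and every signal if a sufficiently long orbit has full spark. In \cite[Theorem~4.1]{BH23}, they showed that the first $d^2$ values in \eqref{eq:data} suffice if the orbit spans and the eigenvalues are \emph{collision-free}, meaning that the $d^2$ products $\lambda_j\bar\lambda_k$ are distinct. To our knowledge, no necessary and sufficient spectral condition was known in the complex case, and the bound $d^2$ was not known to be attained.

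We show that, in finite dimensions, a pair of eigenvectors or a Jordan chain of length two always witnesses the failure of phase retrieval for an invertible matrix and a single orbit. As a result, a spanning orbit in $\BC^d$, $d\ge2$, does phase retrieval if and only if the eigenvalues are simple, non-zero, and satisfy
\begin{equation}\label{eq:ratio}
 \lambda_j/\lambda_k\notin\BR\cup\BT\qquad(j\ne k),
\end{equation}
where $\BT$ is the unit circle. In the worst case, exactly $d^2$ consecutive samples are needed.

In infinite dimensions, the main examples are the Carleson frames, which are the frames formed by one orbit of a normal operator. Their eigenvalues tend to $\BT$, so no eigenvalue dominates for large times. We therefore run an ambiguous pair of signals \emph{backwards} in time until it concentrates on finitely many eigenvectors. This is possible whenever the set $E$ of accumulation points is disjoint from one of its rotations, in particular if $E$ lies in a closed arc of length less than $\pi$. The same criterion then holds. For a closed half circle, it fails: we construct a Carleson frame that is collision-free and does phase retrieval on the dense linear span of its eigenvectors, but not on the whole space.

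Section~\ref{sec:pre} collects the tools from the literature. In Section~\ref{sec:fin}, we prove the Hautus-type test and the criterion for matrices, and in Section~\ref{sec:time}, we determine the worst-case number of samples. Section~\ref{sec:inf} treats compact operators and infinite dynamical frames. The counterexample for the half circle is constructed in Section~\ref{sec:half}.

\section{Preliminaries}\label{sec:pre}

\subsection{Phase Retrieval and Lifting}

Throughout, $H$ is a separable complex Hilbert space with $\dim H\ge2$. The inner product is linear in the first argument, and $xy^*:=\ip{\cdot}{y}x$. For a set $\Phi\subset H$ of sampling vectors, let
\[
 \cO(A,\Phi):=\{A^\ell\phi:\ell\in\BN_0,\ \phi\in\Phi\}.
\]
This system \emph{does phase retrieval on} a subspace $W$ if any $x,y\in W$ with $|\ip xf|=|\ip yf|$ for all $f\in\cO(A,\Phi)$ differ by a unimodular factor. If no subspace is named, then $W=H$.

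On the space $\mathcal B(H)$ of bounded operators, we consider
\[
 \cT Q:=A^*QA,\qquad
 \cK:=\{Q\in\mathcal B(H):\ip{Qf}{f}=0\text{ for all }f\in\cO(A,\Phi)\}.
\]
The complex subspace $\cK$ is closed and invariant under $\cT$. We call a non-zero self-adjoint $Q\in\cK$ of rank at most two an \emph{ambiguity}. A non-zero norm limit of ambiguities is again an ambiguity.

\begin{lemma}[Lifting, \cite{BCMN14}]\label{lem:lift}
The system $\cO(A,\Phi)$ does phase retrieval on $W$ if and only if no ambiguity has its range in $W$.
\end{lemma}

\begin{proof}
If $x,y\in W$ give the same data and do not differ by a unimodular factor, then $xx^*-yy^*$ is an ambiguity. Conversely, up to sign, an ambiguity has the form $xx^*\mp yy^*$ with orthogonal vectors $x\ne0$ and $y$ in its range. For the upper sign, $x$ and $y$ give the same data. For the lower sign, $x$ and $0$ do.
\end{proof}

\subsection{Frames and Model Spaces}\label{sec:frames}

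We write $\BD$ for the open unit disc, $\Sigma:=\sigma(A^*)$ for the spectrum, and $E:=\Sigma\cap\BT$ for the \emph{boundary spectrum}. A bar over a set denotes complex conjugation, and products of sets are taken elementwise. Thus $E\bar E\ne\BT$ means that $E\cap\xi E=\emptyset$ for some $\xi\in\BT$.

A sequence $(\lambda_j)$ in $\BD$ is a \emph{Carleson sequence} if there are $c,C>0$ such that $|\lambda_j-\lambda_k|\ge c(1-|\lambda_j|)$ for $j\ne k$ and
\begin{equation}\label{eq:box}
 \sum_{1-|\lambda_j|\le s,\ \arg\lambda_j\in J}(1-|\lambda_j|)\le Cs
\end{equation}
for every arc $J$ of length $s$. These are the interpolating sequences for $H^\infty$, see \cite[Chapter~VII]{Gar07}. For such a sequence, the operator $A^*=\diag(\lambda_j)$ on $\ell^2$ and any $\phi$ with $|\phi_j|^2\asymp1-|\lambda_j|^2$ generate a frame $\cO(A,\phi)$, called a \emph{Carleson frame}. Up to unitary equivalence, these are the only frames formed by one orbit of a normal operator in infinite dimensions \cite{ACMT17,ACCMP17}.

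Now let $\cO(A,\phi)$ be any frame. The map $x\mapsto\sum_\ell\ip{x}{A^\ell\phi}z^\ell$ is an isomorphism onto a closed subspace of the Hardy space $H^2$, and it turns $A^*$ into the backward shift. By Beurling's theorem, the image is either $H^2$, in which case $E=\BT$, or a model space $K_\theta:=H^2\ominus\theta H^2$, see \cite{CHP20}. We call $\theta$ the \emph{inner function of the frame} and use the following facts from \cite{Nik86}.
\begin{itemize}
\item The spectrum of $A$ is the union of the closure of the zero set of $\theta$ and the support of the singular measure of $\theta$.
\item The eigenvalues of $A^*$ are the conjugates of the zeros, and the rank of each Riesz projection is the multiplicity of the zero.
\item If $\theta$ is a Blaschke product, the ranges of the Riesz projections of $A$ at the zeros span a dense subspace.
\end{itemize}

A closed set $F\subset\BT$ is a \emph{Beurling--Carleson set} if it is empty or $\log\dist(\cdot,F)$ is integrable on $\BT$. For such a set, there is an outer function $h\in C^\infty(\overline\BD)$ that vanishes on $F$ together with all its derivatives \cite{TW70}. Here $\overline\BD$ is the closed disc.

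\subsection{Bandlimited Interpolation}

The upper uniform density of $S\subset\BZ$ is
\[
 D^+(S):=\lim_{n\to\infty}\ \max_{k\in\BZ}\ \frac{\#(S\cap[k,k+n))}{n}.
\]

\begin{theorem}[Kahane, \cite{Kah57,OU16}]\label{thm:kahane}
If $I$ is a bounded interval and $D^+(S)<|I|/2\pi$, then $\{\e^{\I n\omega}\}_{n\in S}$ is a Riesz sequence in $L^2(I)$.
\end{theorem}

By duality, every $v\in\ell^2(S)$ then has the form $v(n)=\int_Ig(\omega)\e^{\I n\omega}\,\mathrm d\omega$ with $\|g\|_{L^2(I)}\le C\|v\|$, where $C$ depends only on the lower Riesz bound.

\section{Phase Retrieval in Finite Dimensions}\label{sec:fin}

We begin with the obstructions, which are present in every dimension. An eigenvalue $\lambda$ of $A^*$ is \emph{simple} if $\dim\ker(A^*-\lambda)^2=1$.

\begin{definition}[Spectral condition]
The pair $(A,\phi)$ satisfies the \emph{spectral condition} if no eigenvector of $A^*$ is orthogonal to $\phi$, and if the eigenvalues $\lambda_j$ of $A^*$ are simple, non-zero, and satisfy \eqref{eq:ratio}.
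\end{definition}

For matrices, the first requirement says that the orbit spans \cite{Hau69,ACMT17}. The others may equally be imposed on the eigenvalues of $A$.

\begin{proposition}[Necessity]\label{prop:nec}
Let $A\in\mathcal B(H)$ be arbitrary. If $\cO(A,\phi)$ does phase retrieval, then the spectral condition holds.
\end{proposition}

\begin{proof}
An eigenvector orthogonal to $\phi$ gives the same data as $0$. Hence there is none, every eigenspace is one-dimensional, and we may normalize the eigenvectors by $\ip{e_j}{\phi}=1$. Then $\ip{e_j}{A^\ell\phi}=\lambda_j^\ell$. In each of the remaining cases, we name two linearly independent vectors with the same data.

If $\lambda_j=0$, take $y\pm e_j$ with a non-zero $y\perp\phi$. If $\lambda_j\ne0$ is not simple, there is $y\perp\phi$ with $A^*y=\lambda_j(y+e_j)$, and the coefficients of $y\pm\I e_j$ are $(\ell\pm\I)\lambda_j^\ell$. If $|\lambda_j|=|\lambda_k|$, take $e_j$ and $e_k$. If $t:=\lambda_k/\lambda_j$ is real, take $e_j\pm\I e_k$, whose coefficients are $(1\pm\I t^\ell)\lambda_j^\ell$.
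\end{proof}

The classical Hautus test \cite{Hau69} states that recovery from linear samples only has to be checked on eigenspaces. For its phaseless counterpart, we group the eigenvalues by their moduli and set
\[
 H_r^k:=\Span\bigcup_{|\lambda|=r}\ker(A^*-\lambda)^k\qquad(r>0,\ k=1,2).
\]
The proof is an elementary instance of the limit argument behind Borel's fixed point theorem \cite{Bor91}.

\begin{theorem}[Hautus test for phase retrieval]\label{thm:hautus}
Let $A$ be an invertible matrix, and let $\Phi$ be any set of sampling vectors. Then $\cO(A,\Phi)$ does phase retrieval if and only if it does so on each of the subspaces
\begin{equation}\label{eq:test}
 H_r^1+H_s^1\quad(r\ne s)\qquad\text{and}\qquad H_r^2 .
\end{equation}
\end{theorem}

\begin{proof}
Given an ambiguity $Q_0$, we have to find one whose range lies in one of the spaces \eqref{eq:test}. Let $P_\lambda$ be the projections onto the generalized eigenspaces of $A^*$, and put
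\[
 M:=\sum_\lambda|\lambda|P_\lambda,\qquad U:=\sum_\lambda\lambda^{-1}A^*P_\lambda .
\]
These matrices are invertible and commute, and $U$ is unipotent. The map $\mathcal MQ:=MQM^*$ is diagonalizable with positive eigenvalues, and $\mathcal UQ:=UQU^*$ is unipotent.

On the block of all matrices $P_\lambda QP_\mu^*$, we have $\cT=\lambda\bar\mu\,\mathcal U$ and $\mathcal M=|\lambda\bar\mu|$. The generalized eigenspace of $\cT$ for an eigenvalue $\tau$ is thus the sum of the blocks with $\lambda\bar\mu=\tau$. On this space, $\mathcal M=|\tau|$ and $\mathcal U=\tau^{-1}\cT$. Since the spectral projections of $\cT$ are polynomials in $\cT$, so are $\mathcal M$ and $\mathcal U$. Both therefore leave $\cK$ invariant and map ambiguities to ambiguities.

Let $\rho$ be the largest eigenvalue of $\mathcal M$ for which $Q_0$ has a non-zero component. Then $\rho^{-n}\mathcal M^nQ_0$ converges to this component $Q_1$, which is consequently an ambiguity. Next, $\mathcal U^nQ_1$ is a polynomial in $n$, say of degree $k$. Its leading coefficient $Q=\lim n^{-k}\mathcal U^nQ_1$ is an ambiguity with
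\[
 MQM^*=\rho Q,\qquad UQU^*=Q .
\]
Hence $V:=\ran Q$ is invariant under $M$ and $U$, and $\dim V\le2$.

If $M|_V$ has two different eigenvalues $r$ and $s$, then the commuting unipotent map $U|_V$ is the identity, so $V\subset H_r^1+H_s^1$. Otherwise $M|_V$ is a multiple $r$ of the identity. As $(U-I)^2$ vanishes on $V$, we obtain $V\subset H_r^2$.
\end{proof}

For two eigenvectors, the test can be evaluated by hand.

\begin{lemma}[Two eigenvectors]\label{lem:two}
Let $A\in\mathcal B(H)$, and let $e_j,e_k$ be eigenvectors of $A^*$ for non-zero eigenvalues with $|\lambda_j|\ne|\lambda_k|$. Then $\cO(A,\Phi)$ does phase retrieval on $\Span\{e_j,e_k\}$ if and only if the numbers
\begin{equation}\label{eq:pair}
 \ip{e_j}{\phi}\,\overline{\ip{e_k}{\phi}}\,(\lambda_j\bar\lambda_k)^\ell
 \qquad(\phi\in\Phi,\ \ell=0,1)
\end{equation}
span $\BC$ as a real vector space.
\end{lemma}

\begin{proof}
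A self-adjoint operator with range in this span has the form
$Q=\alpha e_je_j^*+\beta e_ke_k^*+\gamma e_je_k^*+\bar\gamma e_ke_j^*$ with $\alpha,\beta\in\BR$. The value $\ip{QA^\ell\phi}{A^\ell\phi}$ equals
\[
 \alpha|\ip{e_j}{\phi}|^2|\lambda_j|^{2\ell}
 +\beta|\ip{e_k}{\phi}|^2|\lambda_k|^{2\ell}
 +2\Re\bigl[\gamma\ip{e_j}{\phi}\overline{\ip{e_k}{\phi}}(\lambda_j\bar\lambda_k)^\ell\bigr].
\]
The bases in the three summands have three different moduli. Thus the sum vanishes for all $\ell$ only if each summand does. The last summand solves a recurrence of order two, so it vanishes identically as soon as it vanishes for $\ell=0,1$. If the numbers \eqref{eq:pair} span $\BC$, then $Q\in\cK$ forces $\gamma=0$, and also $\alpha=\beta=0$ because one of these numbers is non-zero. If they do not span, then $\alpha=\beta=0$ and a suitable $\gamma\ne0$ give an ambiguity.
\end{proof}

\begin{theorem}[Single orbit of a matrix]\label{thm:fin}
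Let $d\ge2$, and let $A\in\BC^{d\times d}$ and $\phi\in\BC^d$ be arbitrary. The following are equivalent.
\begin{enumerate}
\item[(i)] The orbit $\cO(A,\phi)$ does phase retrieval.
\item[(ii)] The vectors $\{A^\ell\phi\}_{\ell=0}^{d^2-1}$ do phase retrieval.
\item[(iii)] The spectral condition holds.
\end{enumerate}
\end{theorem}

\begin{proof}
The squared data are $\ip{\cT^\ell(xx^*)\phi}{\phi}$. By the Cayley--Hamilton theorem for $\cT$, the first $d^2$ values determine all others, so (i) and (ii) are equivalent. Proposition~\ref{prop:nec} shows that (i) implies (iii). Under (iii), the matrix is invertible, and each space in \eqref{eq:test} lies in the span of two eigenvectors. Since $\lambda_j\bar\lambda_k\notin\BR$, the two numbers \eqref{eq:pair} span $\BC$. Now (i) follows from Lemma~\ref{lem:two} and Theorem~\ref{thm:hautus}.
\end{proof}

\begin{example}
The eigenvalues $1$, $2\e^{\I}$, $3\e^{3\I}$, $6\e^{2\I}$ satisfy \eqref{eq:ratio}. They are not collision-free because $\lambda_0\bar\lambda_3=\lambda_1\bar\lambda_2$.
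\end{example}

\begin{remark}[Reconstruction]
Under the spectral condition, the signal can be computed explicitly. Order the eigenvalues by decreasing modulus and write $\ip{x}{A^\ell\phi}=\sum_jc_j\lambda_j^\ell$. From the first $d^2$ samples, a Vandermonde system yields the sums $b_\tau$ of all $c_i\bar c_j$ with $\lambda_i\bar\lambda_j=\tau$. Let $x\ne0$, and let $c_p$ be the first non-zero coefficient. The $\tau$ of largest modulus with $b_\tau\ne0$ is $|\lambda_p|^2$, and there $b_\tau=|c_p|^2$. We fix the global phase by $c_p>0$. For $k>p$ and $\tau=\lambda_k\bar\lambda_p$, condition \eqref{eq:ratio} shows that every non-zero summand of $b_\tau$ other than $c_k\bar c_p$ has $i,j<k$. This gives $c_{p+1},c_{p+2},\dots$ in turn.
\end{remark}

\section{The Number of Time Samples}\label{sec:time}

The bound in Theorem~\ref{thm:fin}(ii) makes no use of the fact that $xx^*$ has rank one, and the signal has only $2d$ real parameters. Nevertheless, not a single sample can be saved in general. Our examples compare a solution of a trinomial recurrence with its shift. Trinomials are a known source of recurrence sequences with many zeros \cite{BB95}, and shifted solutions are used for real counterexamples in \cite{Raj26}.

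\begin{theorem}[Exactly $d^2$ samples]\label{thm:time}
Let $d\ge2$, and let $a\in\BC$ satisfy $a^d\notin\BR$. Let $A^*\in\BC^{d\times d}$ have the characteristic polynomial $z^d-az-1$. Then there are vectors $\phi$ with spanning orbit, and for each of them, $\{A^\ell\phi\}_{\ell=0}^{L-1}$ does phase retrieval if and only if $L\ge d^2$.
\end{theorem}

\begin{proof}
A multiple root would satisfy $a=dz^{d-1}$ and hence $z^d=1/(1-d)$, which makes $a^d$ real. So the roots $\lambda_j$ are simple and non-zero, and spanning orbits exist. For such an orbit, $x\mapsto(\ip{x}{A^\ell\phi})_\ell$ is a bijection onto the solution space of
\begin{equation}\label{eq:rec}
 u_{n+d}=a\,u_{n+1}+u_n .
\end{equation}

For $1-d\le n\le d^2-1$, write $n=qd-j$ with $q\ge0$ and $0\le j<d$, and put
\[
 u_n:=\binom{q-1}{j}a^j,\qquad\text{where }\binom{-1}{j}=(-1)^j .
\]
We check \eqref{eq:rec} for $1-d\le n<d^2-d$. For $j\ge1$, it is Pascal's rule. For $j=0$, we have $q\le d-2$, so $u_n=u_{n+d}=1$ and $u_{n+1}=\binom q{d-1}a^{d-1}=0$. Thus $u$ extends to a solution of \eqref{eq:rec}, and $v_n:=a\,u_{n+1}$ is a second one.

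In the same range of $n$, the product $u_n\bar v_n$ is real. Indeed, it equals $\binom{q-1}{j}\binom{q-1}{j-1}|a|^{2j}$ for $j\ge1$ and vanishes for $j=0$. For $n=d^2-d$, however, $u_n=1$ and $v_n=a^d$.

Choose $x_\pm$ with $\ip{x_\pm}{A^\ell\phi}=u_{\ell+1-d}\pm\I v_{\ell+1-d}$. Then
\[
 w_\ell:=|\ip{x_+}{A^\ell\phi}|^2-|\ip{x_-}{A^\ell\phi}|^2
 =4\Im\bigl[u_{\ell+1-d}\,\bar v_{\ell+1-d}\bigr]
\]
vanishes for $\ell=0,\dots,d^2-2$, but not for $\ell=d^2-1$. Hence the first $d^2-1$ samples do not suffice.

The sequence $w$ is an exponential sum with bases $\lambda_j\bar\lambda_k$. If fewer than $d^2$ of these were distinct, its initial zeros would force $w=0$. So the eigenvalues are collision-free. This implies \eqref{eq:ratio}, and $d^2$ samples suffice by Theorem~\ref{thm:fin}.
\end{proof}

\section{Phase Retrieval in Infinite Dimensions}\label{sec:inf}

We consider two classes of operators. The first is modelled on diffusion, the second on dynamical frames. If an isolated point of $\sigma(A)$ has a Riesz projection of finite rank, we call the range of this projection its \emph{root subspace}.

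\begin{definition}
An operator $A$ is of \emph{compact type} if it is compact and the root subspaces of its non-zero eigenvalues span a dense subspace. It is of \emph{disc type} if $\sigma(A)\subset\overline\BD$, if every point of $\sigma(A)\cap\BD$ is isolated and has a Riesz projection of finite rank, and if the root subspaces of these points span a dense subspace.
\end{definition}

The operator of a Carleson frame is of disc type. So is the operator of every frame whose inner function is a Blaschke product.

\begin{theorem}[Hautus test for operators]\label{thm:loc}
Let $A$ be of compact type, or let $A$ be of disc type with $0$ in the unbounded component of $\BC\setminus\Sigma\bar\Sigma$. For every $\Phi\subset H$, the system $\cO(A,\Phi)$ does phase retrieval if and only if it does so on each of the subspaces \eqref{eq:test}.
\end{theorem}

\begin{proof}
In the disc case, we first reverse time. The operator $\cT$ is the product of two commuting multiplications, so $\sigma(\cT)\subset\Sigma\bar\Sigma$. Let $Q\in\cK$, and let $\Psi$ be a continuous functional on $\mathcal B(H)$ that vanishes on $\cK$. By the Neumann series, the holomorphic function $z\mapsto\Psi((z-\cT)^{-1}Q)$ vanishes for large $|z|$. It therefore vanishes on the unbounded component, in particular at $0$. The Hahn--Banach theorem gives $\cT^{-1}\cK\subset\cK$.

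Put $B:=A^*$ and $t_0:=0$ in the compact case, and $B:=(A^*)^{-1}$ and $t_0:=1$ in the disc case. In both cases, $B$ is injective, since the range of $A$ is dense. So if $Q$ is an ambiguity, then all
\[
 Q_n:=B^nQB^{*n}/\|B^nQB^{*n}\|\qquad(n\ge0)
\]
are ambiguities. The range of $Q_n$ lies in $B^nV$, where $V:=\ran Q$.

For $t>t_0$ such that the circle $|z|=t$ misses $\sigma(B)$, let $P_t$ be the Riesz projection of $B$ for the region $|z|>t$. It has finite rank, and its kernel is the orthogonal complement of the corresponding root subspaces of $A$. These kernels decrease to $\{0\}$ as $t\downarrow t_0$. Since $\dim V\le2$, we can fix $t$ such that $P:=P_t$ is injective on $V$. The spectral radius formula gives
\[
 \|PB^nx\|\ge c\,t^n\|x\|,\qquad\|(I-P)B^nx\|=o(t^n)\|x\|
\]
uniformly for $x\in V$, with some $c>0$. Consequently, $\|(I-P)y\|=o(1)\|y\|$ uniformly for $y\in B^nV$, and so $\|(I-P)Q_n\|\to0$. Taking adjoints as well, we find $\|Q_n-PQ_nP^*\|\to0$.

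The operators $PQ_nP^*$ are bounded and lie in a finite-dimensional space. Hence a subsequence of $(Q_n)$ converges in norm. The limit has norm one and is an ambiguity with range in $W:=\ran P$.

The finite-dimensional space $W$ is invariant under $A^*$, and $A^*|_W$ is invertible. If $\Pi$ is the orthogonal projection onto $W$, then $\ip{x}{A^\ell\phi}=\ip{(A^*|_W)^\ell x}{\Pi\phi}$ for $x\in W$. Theorem~\ref{thm:hautus}, whose proof also covers dimension one, applies to this restricted system. So phase retrieval fails on one of the spaces \eqref{eq:test}. The other implication is trivial.
\end{proof}

In the cases of interest to us, the hypothesis on $\Sigma\bar\Sigma$ reduces to one on the boundary spectrum. In particular, the eigenvalues need not lie in a sector.

\begin{lemma}[Escape to infinity]\label{lem:path}
Let $A$ be invertible and of disc type with $E\bar E\ne\BT$. Assume that different eigenvalues of $A^*$ have different moduli, or that $E$ has measure zero. Then $0$ lies in the unbounded component of $\BC\setminus\Sigma\bar\Sigma$.
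\end{lemma}

\begin{proof}
The compact set $\Sigma\bar\Sigma\subset\overline\BD$ omits $0$ and meets $\BT$ exactly in $E\bar E$. So the unbounded component enters $\BD$, and it is enough to show that $\BD\setminus\Sigma\bar\Sigma$ is connected. Inside $\BD$, the set $\Sigma\bar\Sigma$ consists of the countably many products $\lambda_j\bar\lambda_k$ and of
\[
 X:=\bigcup_j\bigl(\lambda_j\bar E\cup\bar\lambda_jE\bigr).
\]
For $\xi\in\BT\setminus E\bar E$, the closed sets $E$ and $\xi E$ are disjoint and thus leave an open arc uncovered. Hence the normalized measure of $E$ is less than $1/2$. Under either assumption, $X$ therefore meets each circle $|z|=|\lambda_j|$ in a proper closed subset. The radii accumulate at most at $1$, so $\BD\setminus X$ is open and connected. Removing countably many points from a planar domain leaves it connected.
\end{proof}

\begin{theorem}[Single orbit of an operator]\label{thm:inf}
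Let $A$ be of compact type, or of disc type with $E\bar E\ne\BT$.
\begin{enumerate}
\item[(i)] The orbit $\cO(A,\phi)$ does phase retrieval if and only if the spectral condition holds.
\item[(ii)] Assume that the eigenvalues of $A^*$ are simple and non-zero with pairwise distinct moduli. Then $\cO(A,\Phi)$ does phase retrieval if and only if the numbers \eqref{eq:pair} span $\BC$ over $\BR$ for all $j\ne k$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (ii), an operator of disc type is invertible, since all points of $\Sigma\cap\BD$ are eigenvalues of $A^*$. By Lemma~\ref{lem:path}, Theorem~\ref{thm:loc} applies. Each space in \eqref{eq:test} lies in the span of two eigenvectors, so Lemma~\ref{lem:two} proves (ii). Statement (i) follows from (ii) and Proposition~\ref{prop:nec}.
\end{proof}

\begin{example}[Diffusion with dispersion]
Let $\beta\in\BR$, and let $w$ solve $\partial_tw=(1+\I\beta)\,\partial_s^2w$ on $(0,\pi)$ with zero boundary values. The time-one map has the eigenvectors $\sin ks$ and the eigenvalues $\e^{-(1+\I\beta)k^2}$. Hence the readings $|w(s_0,\ell)|$, $\ell=1,2,\dots$, of one sensor at $s_0$ determine every initial state in $L^2(0,\pi)$ up to global phase if and only if both $s_0/\pi$ and $\beta/\pi$ are irrational.
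\end{example}

For eigenvalues of distinct moduli, we can also remove the exceptional signals and the full-spark assumption from the polarization results in \cite{BH21}, using the whole orbit.

\begin{corollary}[Polarization]
Let $A$ be as in Theorem~\ref{thm:inf}(ii), and let $\cO(A,\phi)$ be complete. If $\alpha_1,\alpha_2\in\BR$ satisfy $\alpha_1-\alpha_2\notin\pi\BZ$, then the orbits of $\phi$, $\phi+\e^{\I\alpha_1}A\phi$, and $\phi+\e^{\I\alpha_2}A\phi$ together do phase retrieval. The last orbit can be omitted if no $\e^{-\I\alpha_1}\lambda_j$ is real.
\end{corollary}

\begin{proof}
By completeness, we may normalize $\ip{e_j}{\phi}=1$. Pairs with $\lambda_j/\lambda_k\notin\BR$ are settled by $\phi$ alone. Otherwise, $\lambda_j=r_j\e^{\I\omega}$ and $\lambda_k=r_k\e^{\I\omega}$ with real $r_j\ne r_k$. For $\ell=0$, the vector $\phi$ contributes the number $1$ to \eqref{eq:pair}. The vector $\phi+\e^{\I\alpha}A\phi$ contributes $(1+\e^{-\I\alpha}\lambda_j)(1+\e^{\I\alpha}\bar\lambda_k)$, whose imaginary part is $(r_j-r_k)\sin(\omega-\alpha)$. This is non-zero for at least one of the two angles, and for $\alpha_1$ under the last assumption.
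\end{proof}

The operator of a general dynamical frame may have no eigenvectors at all, in which case the spectral condition is void. If the boundary spectrum is thin, we can nevertheless classify all frames. The proof uses a known construction of smooth functions in model spaces, see \cite{DK06}.

\begin{theorem}[Dynamical frames]\label{thm:frames}
Let $\cO(A,\phi)$ be a frame whose boundary spectrum $E$ is a Beurling--Carleson set with $E\bar E\ne\BT$. This holds, for instance, if $E$ has upper box dimension less than $1/2$. Then the frame does phase retrieval if and only if its inner function is a Blaschke product whose zeros are simple, non-zero, and satisfy \eqref{eq:ratio}.
\end{theorem}

\begin{proof}
If the upper box dimension of $E$ is less than $1/2$, then that of $E\bar E$ is less than $1$, and the $\delta$-neighbourhood of $E$ in $\BT$ has measure $O(\sqrt\delta)$. This gives both hypotheses.

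For Blaschke products, the assertion is Theorem~\ref{thm:inf}(i). It remains to show that phase retrieval fails if $\theta$ has a non-constant singular factor
\[
 \vartheta(z)=\exp\Bigl(-\int_\BT\frac{\zeta+z}{\zeta-z}\,\mathrm d\nu(\zeta)\Bigr).
\]
The support $F\subset\bar E$ of $\nu$ is a Beurling--Carleson set. Choose a smooth outer function $h$ for $F$ as in Section~\ref{sec:frames}, so that $|h(z)|\le C\dist(z,F)^2$ on $\overline\BD$. The function
\[
 G(z):=\frac{z\vartheta'(z)}{\vartheta(z)}=-\int_\BT\frac{2\zeta z}{(\zeta-z)^2}\,\mathrm d\nu(\zeta)
\]
is real on $\BT\setminus F$ and is $O(\dist(z,F)^{-2})$. Thus $h_1:=Gh-(zh)'$ belongs to $H^\infty$.

Put $g:=\vartheta\,\overline{zh}$ on $\BT\setminus F$ and $g:=0$ on $F$. For $z=\e^{\I t}\notin F$, we have
\[
 -\I\,\partial_tg=\vartheta\,\overline{zh_1}.
\]
The function $g$ is continuous, vanishes on $F$, and has a bounded derivative off $F$. It is therefore Lipschitz continuous, and its Fourier series may be differentiated termwise. With the orthogonal projection $P_+$ from $L^2(\BT)$ onto $H^2$, we obtain
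\[
 f:=P_+\bigl(\vartheta\,\overline{zh}\bigr),\qquad zf'=P_+\bigl(\vartheta\,\overline{zh_1}\bigr).
\]
Both functions are orthogonal to $\vartheta H^2$ and thus lie in $K_\vartheta\subset K_\theta$.

If $f$ were zero, then $\vartheta$ would divide the outer function $h$. If $zf'$ were a multiple of $f$, then $f$ would be a monomial. Backward shifts would give $1\in K_\vartheta$, contrary to $\vartheta(0)\ne0$. So $zf'+\I f$ and $zf'-\I f$ are linearly independent elements of $K_\theta$. Their Taylor coefficients $(\ell\pm\I)\hat f(\ell)$ have equal moduli.
\end{proof}

\section{The Half-Circle Threshold}\label{sec:half}

A closed arc $E$ satisfies $E\bar E\ne\BT$ exactly if its length is less than $\pi$. We now show that the spectral condition ceases to be sufficient at length $\pi$.

We start from the sequences $2^{-n}\sin(\pi n/2)$ and $2^{-n}\cos(\pi n/2)$, which have disjoint supports. Moving their bases $\pm\I/2$ into general position creates a small overlap. We remove it by adding exponential sums whose bases are close to the right half circle. Such a correction is essentially a slowly damped periodic sequence, so it returns as a series of echoes. These do no harm if we exchange the roles of the two sequences on a sparse set of later times. The new bases are then moved into general position, and the procedure is repeated. Successive corrections in a similar spirit are used by Aleksandrov and Rudin to construct inner functions with gaps in their Taylor series, see \cite{Rud86}.

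For a finite set $D\subset\BZ$, we colour the integers by
\[
 \chi_D(n):=\bigl(n+\mathbf 1_D(n)\bigr)\bmod2,\qquad S_D^a:=\chi_D^{-1}(a)\quad(a=0,1).
\]
For a pair $u=(u^0,u^1)$ of sequences in $\ell^2(\BN_0)$, we put
\[
 \|u\|:=\|u^0\|+\|u^1\|,\qquad
 \err_D(u):=\Bigl(\sum_{n\ge0}\bigl|u^{\chi_D(n)}(n)\bigr|^2\Bigr)^{1/2}.
\]
The error is a seminorm with
\begin{equation}\label{eq:err}
 \min\{|u^0(n)|,|u^1(n)|\}\le\err_D(u)\le\|u\|\qquad(n\ge0).
\end{equation}

For an integer $R\ge7$, let
\[
 I_R:=\Bigl[-\frac\pi2-\frac{3\pi}R,\ \frac\pi2+\frac{3\pi}R\Bigr]\subset(-\pi,\pi).
\]
Let $PW_R$ be the space of all $f\in\ell^2(\BZ)$ for which $\hat f(\omega):=\sum_nf(n)\e^{-\I n\omega}$ vanishes almost everywhere on $(-\pi,\pi)\setminus I_R$. We call a finite set $D$ \emph{$(\kappa,R)$-sparse} if $\#(D\cap J)\le\kappa+2\,\#J/R$ for all finite intervals $J\subset\BZ$.

\begin{lemma}[Uniform interpolation]\label{lem:interp}
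For $\kappa\ge0$ and $R\ge7$, there is $C(\kappa,R)\ge1$ with the following property. If $D$ is $(\kappa,R)$-sparse, $a\in\{0,1\}$, and $v\in\ell^2(S_D^a)$, then some $\psi\in PW_R$ agrees with $v$ on $S_D^a$ and satisfies $\|\psi\|\le C(\kappa,R)\|v\|$.
\end{lemma}

\begin{proof}
Put $\beta:=1/2+2/R$. Every finite subset $G$ of one of the sets $S_D^a$ satisfies $\#(G\cap J)\le\kappa+1+\beta\,\#J$ for all intervals $J$. There are only countably many such $G$. Place integer translates of all of them in a row, with gaps tending to infinity, and call the union $S$. An interval of length $n$ meets $o(n)$ of the translates, uniformly in its position. Hence $D^+(S)\le\beta<|I_R|/2\pi$, and Theorem~\ref{thm:kahane} provides a lower Riesz bound for $S$. This bound passes to subsets and is invariant under translation. So it holds for every $G$, and thus for every $S_D^a$. The assertion follows by duality.
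\end{proof}

An \emph{exponential sum with bases in} $Z\subset\BD$ is a finite linear combination of the sequences $(\lambda^n)_{n\ge0}$ with $\lambda\in Z$. For $0<\epsilon\le1$ and $N\in\BN$, we define the \emph{ring}
\[
 Z(N,\epsilon,R):=\bigl\{\e^{-\epsilon/N+\I\omega}:\omega\in I_R\cap\tfrac{2\pi}N\BZ\bigr\}
\]
and the constant $\gamma_\epsilon:=(1-\e^{-2\epsilon})^{-1/2}$.

\begin{lemma}[Echoes]\label{lem:echo}
Let $f\in\ell^2(\BZ)$ have finite support. There are exponential sums $y_N$ with bases in $Z(N,\epsilon,R)$ such that
\[
 \limsup_{N\to\infty}\Bigl\|y_N-\sum_{k\ge0}\e^{-\epsilon k}f(\cdot-kN)\Bigr\|_{\ell^2(\BN_0)}
 \le\gamma_\epsilon\dist(f,PW_R).
\]
\end{lemma}

\begin{proof}
Let $f$ be supported in $[-M,M]$, and let $N>2M$. The periodization of $f$ is
\[
 p(n):=\sum_{k\in\BZ}f(n-kN)=\frac1N\sum_{\omega\in(-\pi,\pi]\cap\frac{2\pi}N\BZ}\hat f(\omega)\,\e^{\I n\omega}.
\]
Write $p=p_1+p_2$, where $p_1$ collects the terms with $\omega\in I_R$, and set $y_N(n):=\e^{-\epsilon n/N}p_1(n)$. The sum of $|p_2|^2$ over one period is the Riemann sum $N^{-1}\sum_{\omega\notin I_R}|\hat f(\omega)|^2$, which tends to $\dist(f,PW_R)^2$. Summing over the periods, we see that the $\ell^2(\BN_0)$-norm of $\e^{-\epsilon n/N}p_2(n)$ is at most $\gamma_\epsilon\dist(f,PW_R)+o(1)$. Moreover, for $n\ge0$,
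\[
 \e^{-\epsilon n/N}p(n)=\sum_{k\ge0}\e^{-\epsilon k}\,\e^{-\epsilon(n-kN)/N}f(n-kN).
\]
Dropping the middle factor changes this sequence by at most $\gamma_\epsilon(\e^{M/N}-1)\|f\|=o(1)$ in norm.
\end{proof}

The next lemma is the correction step. Its essential feature is that the sparseness of the new colouring does not depend on the accuracy $\delta$.

\begin{lemma}[Correction]\label{lem:step}
Let $R\ge7$ and $m:=2(R+1)$. Let $D$ be $(\kappa,R)$-sparse, let $u$ be a pair in $\ell^2(\BN_0)$, and let $0<\epsilon\le1$, $\delta>0$, and $N_0\in\BN$. Then there exist
\begin{itemize}
\item integers $N_1,\dots,N_m$ with $N_p\ge4N_{p-1}$,
\item a $(2\,\#D+2,R+1)$-sparse set $D'$, and
\item a pair $y$ of exponential sums with bases in $\bigcup_{p=1}^mZ(N_p,\epsilon,R)$
\end{itemize}
such that
\[
 \err_{D'}(u-y)<\delta\qquad\text{and}\qquad
 \|y\|<m\gamma_\epsilon C(\kappa,R)\err_D(u)+\delta .
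\]
\end{lemma}

\begin{proof}
Enumerate $\{0,1\}\times\{0,\dots,R\}$ as $(a_p,r_p)$, $p=1,\dots,m$. The sets
\[
 G_p:=S_D^{a_p}\cap\bigl(r_p+(R+1)\BZ\bigr)
\]
form a partition of $\BZ$. By Lemma~\ref{lem:interp}, there is $\psi_p\in PW_R$ that equals $u^{a_p}$ on $G_p\cap\BN_0$, vanishes on the rest of $S_D^{a_p}$, and satisfies $\|\psi_p\|\le C(\kappa,R)\err_D(u)$.

\emph{The correction.} Put $\eta:=\delta/(2m+2)$. First choose $M$ so large that $D\subset[-M,M]$, that $\|u\mathbf 1_{(M,\infty)}\|<\eta$, and that $f_p:=\psi_p\mathbf 1_{[-M,M]}$ satisfies $\gamma_\epsilon\|f_p-\psi_p\|<\eta$ for all $p$. Next choose an integer $K\ge4$ with $\e^{-\epsilon K}\gamma_\epsilon\|f_p\|<\eta$ for all $p$. For an even integer
\[
 N>\max\{2M,\ N_0,\ (R+1)(\#D+1)\},
\]
define $N_p:=K^pN$ and, on $\BN_0$,
\[
 t_p:=\sum_{k=0}^{K-1}\e^{-\epsilon k}f_p(\cdot-kN_p).
\]
If $N$ is large enough, Lemma~\ref{lem:echo} and the choice of $K$ give exponential sums $y_p$ with bases in $Z(N_p,\epsilon,R)$ and $\|y_p-t_p\|<2\eta$. Let $y^a$ and $t^a$ be the sums of the $y_p$ and of the $t_p$ with $a_p=a$. Then $\|y-t\|<2m\eta$. Since $\|t_p\|\le\gamma_\epsilon\|\psi_p\|$, the bound on $\|y\|$ follows.

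\emph{The new colouring.} The numbers $kN_p=kK^pN$ with $1\le k<K$ and $1\le p\le m$ are distinct positive multiples of $N$. So the windows $kN_p+[-M,M]$ are disjoint from each other and from $[-M,M]$. With $\triangle$ denoting the symmetric difference, we set
\[
 D':=D\cup\bigcup_{p=1}^m\bigcup_{k=1}^{K-1}\Bigl(kN_p+\bigl(D\,\triangle\,(G_p\cap[-M,M])\bigr)\Bigr).
\]
An interval $J$ meets at most $\#J/N+2$ of the windows $W=iN+[-M,M]$, $i\in\BZ$. Each of them contains at most $\#D+1+\#(J\cap W)/(R+1)$ points of $D'\cap J$. Therefore
\[
 \#(D'\cap J)\le(\#D+1)\Bigl(\frac{\#J}N+2\Bigr)+\frac{\#J}{R+1}
 \le2\,\#D+2+\frac{2\,\#J}{R+1}.
\]

\emph{The new error.} For $0\le n\le M$, the colours $\chi_{D'}(n)$ and $\chi_D(n)$ have a common value $a$, and
\[
 t^a(n)=\sum_{p:\,a_p=a}\psi_p(n)=u^a(n).
\]
For $n>M$, suppose that $t_p(n)\ne0$. Then $n=kN_p+j$ with $1\le k<K$, $|j|\le M$, and $\psi_p(j)\ne0$. Hence $j\in G_p$ or $j\notin S_D^{a_p}$. Since $kN_p$ is even, $\chi_{D'}(n)$ is opposite to $\chi_D(j)$ in the first case and equal to it in the second. In both cases, $\chi_{D'}(n)\ne a_p$. Thus $t^{\chi_{D'}(n)}(n)=0$ for all $n>M$.

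Altogether, $\err_{D'}(u-t)\le\|u\mathbf 1_{(M,\infty)}\|<\eta$, and so $\err_{D'}(u-y)<(2m+1)\eta<\delta$.
\end{proof}

We call $\Lambda\subset\BC$ \emph{independent} if the real and imaginary parts of its points are algebraically independent over $\BQ$. An independent set omits $0$, is collision-free, and satisfies \eqref{eq:ratio}.

\begin{theorem}[Failure on the half circle]\label{thm:counter}
There is a Carleson frame $\cO(A,\phi)$ with the following properties.
\begin{enumerate}
\item[(i)] The eigenvalues of $A^*$ are independent. In particular, the spectral condition holds, and the frame does phase retrieval on the linear span of the eigenvectors.
\item[(ii)] The boundary spectrum is the half circle $\{\e^{\I\omega}:|\omega|\le\pi/2\}$.
\item[(iii)] There are non-zero vectors $x^0,x^1$ with $\ip{x^0}{A^\ell\phi}\ip{x^1}{A^\ell\phi}=0$ for all $\ell\ge0$. So the frame lacks the complement property and does not do phase retrieval.
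\end{enumerate}
\end{theorem}

\begin{proof}
Put $\epsilon_R:=2^{-R}$ and $b(\kappa,R):=2(R+1)\gamma_{\epsilon_R}C(\kappa,R)\ge1$. For $R=7,8,\dots$, we construct increasing finite independent sets $\Lambda_R\subset\BD$, pairs $u_R$ of exponential sums with bases in $\Lambda_R$, and $(\kappa_R,R)$-sparse sets $D_R$ such that
\begin{equation}\label{eq:ind}
 b(\kappa_R,R)\err_{D_R}(u_R)<2^{-R}\qquad\text{and}\qquad\|u_{R+1}-u_R\|<2^{1-R}.
\end{equation}
We use two simple facts. An exponential sum depends continuously in $\ell^2$ on its bases. And the points that can be added to a finite independent set without destroying independence are dense in $\BC$.

\emph{The induction.} Let $D_7:=\emptyset$ and $\kappa_7:=0$. The pair $(2^{-n}\sin(\pi n/2),\,2^{-n}\cos(\pi n/2))$ has error zero. We move its bases $\pm\I/2$ slightly to an independent set $\Lambda_7$. This gives a pair $u_7$ that satisfies the first inequality in \eqref{eq:ind} and has $\|u_7^0\|,\|u_7^1\|>1/4$.

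Given stage $R$, put $\kappa_{R+1}:=2\,\#D_R+2$. Apply Lemma~\ref{lem:step} to $u_R$ and $D_R$ with $\epsilon=\epsilon_R$, with
\[
 \delta:=2^{-R-1}/b(\kappa_{R+1},R+1),
\]
and with $N_0$ the largest period used so far, or $N_0=1$ in the first step. Then $D_{R+1}:=D'$ and $u_R-y$ satisfy the required inequalities. These are strict. We may therefore move all points of the new rings so that they form an independent set $\Lambda_{R+1}$ together with $\Lambda_R$, while the resulting pair $u_{R+1}$ still satisfies them. We move each point of a ring $Z(N,\epsilon,R)$ by less than $\epsilon/(10N)$.

By \eqref{eq:ind}, the pairs $u_R$ converge in $\ell^2$ to a pair $u$ with $\|u-u_7\|\le2^{-5}$. Hence $u^0$ and $u^1$ are non-zero. The errors tend to zero, so \eqref{eq:err} gives
\begin{equation}\label{eq:disjoint}
 u^0(n)\,u^1(n)=0\qquad(n\ge0).
\end{equation}

\emph{The Carleson condition.} Let $\Lambda:=\bigcup_R\Lambda_R$. The two points of $\Lambda_7$ are irrelevant for the Carleson condition. Number the rings in the order of their construction. Denote the parameters of the $q$th ring by $N(q)$ and $\epsilon(q)$, and put $h_q:=\epsilon(q)/N(q)$. Then
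\[
 h_1\le2^{-7},\qquad h_{q+1}\le h_q/4,\qquad\sum_q\epsilon(q)=\sum_{R\ge7}2(R+1)2^{-R}<\infty .
\]
After the perturbation, a point $\lambda$ of the $q$th ring satisfies $0.8\,h_q\le1-|\lambda|\le1.1\,h_q$. Its distance to all later rings thus exceeds $h_q/2$. Its distance to the other points of its own ring is at least $4\e^{-h_q}/N(q)-h_q/5\ge h_q$. This proves the separation condition.

The $q$th ring contributes to the sum in \eqref{eq:box} only if $h_q\le2s$, and then with $O(N(q)s+1)$ points. Up to an absolute constant, the sum is therefore at most
\[
 \sum_{q:\,h_q\le2s}\bigl(\epsilon(q)\,s+h_q\bigr)=O(s).
\]
So $\Lambda=\{\lambda_j\}$ is a Carleson sequence. Since $N(q)\to\infty$ and the intervals $I_R$ decrease to $[-\pi/2,\pi/2]$, its accumulation points form the half circle in (ii).

\emph{The frame.} Let $A^*:=\diag(\lambda_j)$ and $\phi_j:=(1-|\lambda_j|^2)^{1/2}$. The spectral condition holds because $\Lambda$ is independent. Applying Theorem~\ref{thm:fin} to finitely many coordinates completes (i). The analysis operator of the frame has closed range and maps the $j$th unit vector to $\phi_j(\lambda_j^\ell)_\ell$. Its range thus contains all $u_R^a$, and hence also $u^0$ and $u^1$. Let $x^0$ and $x^1$ be their preimages. By \eqref{eq:disjoint}, they have the property in (iii). In particular, $x^0+x^1$ and $x^0-x^1$ are linearly independent and give the same data.
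\end{proof}

\begin{corollary}[Half-circle threshold]
Let $I\subset\BT$ be a closed arc. The spectral condition is equivalent to phase retrieval for all Carleson frames with boundary spectrum in $I$ if and only if the length of $I$ is less than $\pi$.
\end{corollary}

\begin{proof}
If the length is less than $\pi$, then $-1\notin E\bar E$, and Theorem~\ref{thm:inf} applies. Otherwise, multiply the operator in Theorem~\ref{thm:counter} by a unimodular constant that rotates the half circle into $I$. This changes neither the data nor the spectral condition.
\end{proof}

\begin{remark}
We have not decided whether the spectral condition can fail to be sufficient for every closed set $E$ with $E\bar E=\BT$, nor whether the Beurling--Carleson assumption in Theorem~\ref{thm:frames} can be dropped. Our infinite-dimensional results concern uniqueness. Uniformly Lipschitz stable phase retrieval is impossible for any frame of an infinite-dimensional space \cite{CCD16}.
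\end{remark}

\end{document}
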